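# Safe Decision Making with Arbitrary Linear Feedback: A Minimax Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an agent that maximizes an unknown linear utility while keeping unknown linear costs within prescribed intervals at every round. Bernasconi, Cacciamani, Gatti and Trovò obtain $\mathcal O(\sqrt T)$ regret by assuming that confidence regions for all parameters shrink at rate $1/\sqrt t$. We remove this assumption. For every compact action set and every linear feedback structure, we give a safe algorithm whose regret is within a factor $\mathcal O(d^2\log^2T)$ of the minimax regret, where $d$ is the number of unknown parameters. No safety margin is needed. On polytopes with unrelated utility and cost vectors, we find a condition on vertices and edges that is necessary and sufficient for $\tilde{\mathcal O}(\sqrt T)$ regret, and we attain this rate with one linear program per round. Finally, we prove that every finite problem has a rational regret exponent, and we determine which exponents occur.

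## 1 Introduction

Learning algorithms now select treatments, allocate resources and play games against people. In such tasks, the strategies tried during learning must be *safe* too. Bernasconi et al. [2022] express this through an unknown linear cost that must stay in an interval. Their main result (Theorem 3) states that the algorithm BAN-SOLO is safe and has regret at most $(3R^2/\psi+D)K\sqrt T$, where $R$ and $D$ measure the size of the safe set and $\psi$ is a safety margin. It assumes confidence regions of radius $K/\sqrt t$ for the entire utility and cost vectors. With multi-armed bandit feedback, this would require playing even the worst arms a constant fraction of the time.

Other work treats particular kinds of feedback. When each action reveals its own utility and cost, regret $\tilde{\mathcal O}(d\sqrt T/\psi)$ is attainable [Pacchiano et al., 2021, Hutchinson et al., 2024], and Gangrade and Saligrama [2025] give a faster algorithm with a larger power of $d$. When costs must be inferred from utilities, Amani et al. [2019] obtain $\tilde{\mathcal O}(T^{2/3})$. General feedback is the subject of *partial monitoring*, where finite games without constraints have regret exponent $0$, $1/2$, $2/3$ or $1$ [Bartók et al., 2014, Kirschner et al., 2023]. Lattimore [2022] finds other exponents with infinitely many outcomes or a different benchmark. To our knowledge, no published result determines the regret under per-round safety for general feedback.

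We determine it for every linear feedback structure, up to a factor $\mathcal O(d^2\log^2T)$ (Theorems 1 and 4). Our algorithm recovers the BAN-SOLO bound up to an absolute constant, as well as the bandit rate above. On polytopes, we replace the hypothesis of Bernasconi et al. by a necessary and sufficient one, and their bilinear program by a linear one (Theorems 2 and 5). We also show that the four-rate classification fails under safety. With a margin, the exponents are exactly $1$ and the rationals in $[0,2/3]$. Without one, they are all the rationals in $[0,1]$ (Theorem 3).

## 2 Preliminaries

We first describe the interaction, and then state the classical results that we use.

### 2.1 Decision Making with Linear Feedback and Costs

Actions form a compact metric space $\mathcal A$. Each action $a$ has a vector $x_a\in\mathbb R^n$ and a feedback matrix $S_a$, both continuous in $a$. A *strategy* $p$ is a finitely supported distribution on $\mathcal A$. Its mean $x(p)$ lies in $\mathcal X=\mathrm{hull}\{x_a\}$.

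The unknown parameter $\theta^\star$ belongs to a known compact convex set $\Theta\subset\mathbb R^d$ of diameter $B>0$. The utility and the $m$ costs are
$$u(x,\theta)=\langle x,y(\theta)\rangle,\qquad c_j(x,\theta)=\langle x,\omega_j(\theta)\rangle,$$
for known affine maps $y,\omega_j$. We evaluate a strategy at its mean. It is *safe* for $\theta$ if $c_j\in[\alpha_j,\beta_j]$ for all $j$, where $\alpha_j=-\infty$ is allowed. Its *violation* is the largest distance of a cost from its interval. The agent knows a strategy $p^0$ whose costs lie in $[\alpha_j+\psi,\beta_j-\psi]$ for every $\theta\in\Theta$. We call $\psi\ge0$ the *margin*.

At round $t$, the agent chooses $p^t$, draws $a^t\sim p^t$, and observes $\ell^t=S_{a^t}\theta^\star+\xi^t$. This is the feedback model of Kirschner et al. [2023]. We normalize $\|S_a\|\le1/B$. Given the past and $a^t$, the noise satisfies $\mathbb E\,e^{\langle v,\xi^t\rangle}\le e^{\|v\|^2/2}$ for all $v$.

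Let $V(\theta)$ be the largest utility of a strategy that is safe for $\theta$. Define
$$\Delta(p,\theta)=V(\theta)-u(p,\theta),\qquad R^T=\sum_{t=1}^T\Delta(p^t,\theta^\star).$$
An algorithm *guarantees* $r$ if, for every $\theta^\star$, with probability at least $1-\delta$ all its strategies are safe and $R^T\le r$. The *minimax regret* $\mathfrak R(T,\delta)$ is the infimum of the values that can be guaranteed under independent standard Gaussian noise. A problem is *finite* if $\mathcal A$ has $k<\infty$ elements and $\Theta$ is a polytope.

### 2.2 Convex and Semialgebraic Geometry

**Lemma 1** (Classical results).

1. *(Helly; see Rockafellar [1970].) If a family of compact convex subsets of $\mathbb R^N$ has empty intersection, so does a subfamily of at most $N+1$ sets.*
2. *(Hoffman [1952].) Given a polytope $\Theta$ and a matrix $S$, there is a constant $C$ such that, for all $\theta,\bar\theta\in\Theta$, the distance from $\theta$ to $\{\theta'\in\Theta:S\theta'=S\bar\theta\}$ is at most $C\|S(\theta-\bar\theta)\|$.*
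3. *(Tarski–Seidenberg and Puiseux; see van den Dries and Miller [1996].) A function $f:(0,\infty)\to[0,\infty)$ defined by a first-order formula over the ordered real field is semialgebraic. It is either eventually zero or asymptotic to $c\tau^\rho$ as $\tau\to\infty$, with $c>0$ and $\rho\in\mathbb Q$.*

**Additional Notation.** A *region* is a nonempty compact set $\mathcal E\subset\Theta$. We set $U=\max\{u(x,\theta)-u(x',\theta):x,x'\in\mathcal X,\ \theta\in\Theta\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the problem. Growth rates refer to large arguments.

### 2.3 Structure of the paper

Section 3 introduces a one-round quantity $Q$ and shows that it bounds the regret from below. Section 4 computes the growth of $Q$ for finite problems. Section 5 gives the matching algorithms, which turn those growth rates into minimax rates.

## 3 A Lower Bound for Every Feedback Structure

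Suppose that the agent knows only that $\theta^\star\in\mathcal E$. It must then choose from the set $\mathcal P(\mathcal E)$ of strategies that are safe for every $\theta\in\mathcal E$. This is the polar construction used by Bernasconi et al. [2022]. We compare what a strategy may lose with what it can reveal.

**Definition 1.** *For a region $\mathcal E$, let*
$$w_a(\mathcal E)=\max_{\theta,\theta'\in\mathcal E}\|S_a(\theta-\theta')\|,\qquad I(p,\mathcal E)=\sum_ap_aw_a(\mathcal E)^2,\qquad G(p,\mathcal E)=\sup_{\theta\in\mathcal E}\Delta(p,\theta).$$
*For $\tau>0$, let*
$$q(\mathcal E,\tau)=\min_{p\in\mathcal P(\mathcal E)}\frac{G(p,\mathcal E)}{I(p,\mathcal E)+1/\tau},\qquad Q(\tau)=\sup_{\mathcal E}q(\mathcal E,\tau).$$

The pairs $(x(p),I(p,\mathcal E))$ form a compact convex subset of $\mathbb R^{n+1}$. Since $G$ is continuous in $x(p)$ and $p^0\in\mathcal P(\mathcal E)$, the minimum exists. Also, $w_a\le1$, the function $Q$ is nondecreasing, and $0\le Q(\tau)\le U\tau$. Comparing regret with information is an idea of Russo and Van Roy [2014], and it also underlies the decision-estimation coefficient of Foster et al. [2021].

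**Theorem 1.** *Let $\delta\le(3n+6)^{-4}$ and $L=\frac14\log(1/\delta)$. For every problem and every $T$,*
$$\mathfrak R(T,\delta)\ge L\,Q(T/L).$$

### 3.1 Sketch of the Proof of Theorem 1

The argument has two steps. **(i)** Helly's theorem gives $n+2$ parameters that witness the difficulty of $\mathcal E$. **(ii)** We stop the algorithm when its accumulated information reaches $L$. Until then it cannot reliably separate the witnesses, so some trajectory is safe and has low regret for all of them. The average strategy on that trajectory bounds $q$. Related stopping arguments appear in Lattimore [2022] and, for safe control, in Saligrama [2026].

Two witnesses would not suffice. Let $x$ and $\theta$ range over the simplex of $\mathbb R^m$, with utility $1$, no feedback, and constraints $\theta_j/(m-1)-x_j\le0$. Add a fallback action with utility $0$ and costs $-1$. Any $m-1$ parameters share a safe optimal strategy, namely their average. The $m$ vertices do not, so the regret is linear.

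## 4 Rates of Growth for Finite Problems

We begin with the setting of Bernasconi et al. [2022] on a polytope. A problem is *uncoupled* if:

- there are $k<\infty$ actions, $0\in\mathcal X\ne\{0\}$, and there is one cost, with finite thresholds $\alpha<0<\beta$;
- $\theta=(y,\omega)$ ranges over $\mathcal Y\times\mathcal W$, where both sets are compact and convex and have $0$ in their interior.

Here $x(p^0)=0$ and $\psi=\min\{|\alpha|,\beta\}$. A vertex of $\mathcal X$ is *risky* if it is unsafe for some $\omega\in\mathcal W$. We also require the cost of each other vertex to lie in the open interval $(\alpha,\beta)$ throughout $\mathcal W$. This excludes only finitely many values of $\alpha$ and $\beta$.

A linear function of $\theta$ is *visible from* a face $F$ if it is a linear combination of the rows of the matrices $S_a$ with $x_a\in F$.

**Definition 2.** *The required pairs are:*

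1. *$(\langle v-v',y\rangle,\,[v,v'])$ for each edge $[v,v']$;*
2. *$(\langle v,\omega\rangle,\,\{v\})$ for each risky vertex $v$;*
3. *$(\langle v',\omega\rangle,\,[v,v'])$ for each edge $[v,v']$ with $v$ risky.*

*The problem is locally observable if, for every required pair $(\phi,F)$, the function $\phi$ is visible from $F$. It is globally observable if every such $\phi$ is visible from $\mathcal X$.*

The first item is the classical condition of Bartók et al. [2014]. The other two describe what safety adds.

**Theorem 2.** *For an uncoupled problem,*
$$Q(\tau)\asymp\begin{cases}\sqrt\tau&\text{if it is locally observable,}\\ \tau^{2/3}&\text{if it is globally but not locally observable,}\\ \tau&\text{otherwise.}\end{cases}$$

The first case rests on a linear program. Let $\kappa$ be the constant constructed in Lemma 5, and let $M=\kappa(1+U/\psi)$. Given $\hat\theta=(\hat y,\hat\omega)\in\Theta$ and radii $w\in\mathbb R_+^k$, compute
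$$\begin{aligned}&\hat p\in\arg\max_p\big\{\langle x(p),\hat y\rangle+M\langle p,w\rangle:\ \langle x(p),\hat\omega\rangle\in[\alpha,\beta]\big\},\\&p=s\hat p+(1-s)p^0,\qquad s=\frac{\psi}{\psi+\kappa\langle\hat p,w\rangle}.\end{aligned}\tag{1}$$
We show that $p$ is safe and loses at most $3M\langle p,w\rangle$. Its loss is thus controlled by the uncertainty of the signals that it collects itself.

In games, utilities and costs depend on a common parameter, the opponent's strategy. Many more rates are then possible.

**Theorem 3.** *Every finite problem has $Q\equiv0$, in which case we set $\rho=0$, or $Q(\tau)\asymp\tau^\rho$ for a rational $\rho$. The exponents that occur are exactly the rationals in the following sets.*

| Class of finite problems | Exponents |
|---|---|
| One cost, $\alpha=-\infty$, positive margin | $\{0\}\cup[1/2,2/3]\cup\{1\}$ |
| Any number of costs, positive margin | $[0,2/3]\cup\{1\}$ |
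| Any number of costs, no margin required | $[0,1]$ |

## 5 Algorithm

Fix $\theta^0\in\Theta$, and set
$$K_0=1+\sqrt{d\log T+2\log(2/\delta)},\qquad\Lambda=18K_0^2\,d\log(T+1),\qquad H^t=B^{-2}\mathrm{Id}+\sum_{s<t}S_{a^s}^\top S_{a^s}.$$
Algorithm 1 is a safe variant of information-directed sampling with worst-case gaps [Kirschner et al., 2023].

> **Algorithm 1**
>
> For $t=1,\dots,T$:
> 1. Compute $\hat\theta^t=\arg\min_{\theta\in\Theta}\sum_{s<t}\|\ell^s-S_{a^s}\theta\|^2+B^{-2}\|\theta-\theta^0\|^2$.
> 2. Set $\mathcal E^t=\{\theta\in\Theta:\|\theta-\hat\theta^t\|_{H^t}\le K_0\}$.
> 3. Choose $p^t\in\mathcal P(\mathcal E^t)$ minimizing $G(p,\mathcal E^t)\big/\big(I(p,\mathcal E^t)+\Lambda/T\big)$.
> 4. Draw $a^t\sim p^t$ and observe $\ell^t$.

**Theorem 4.** *For every problem, Algorithm 1 guarantees $2\Lambda Q(T/\Lambda)$. Hence, for $T\ge2$ and $\delta\le(3n+6)^{-4}$,*
$$L\,Q(T/L)\ \le\ \mathfrak R(T,\delta)\ \le\ 2\Lambda\,Q(T/\Lambda)\ \le\ \frac{2\Lambda}{L}\,\mathfrak R(T,\delta).$$
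*The factor $2\Lambda/L$ is at most an absolute constant times $d^2\log^2T$.*

This factor does not depend on the margin, the number of actions, the number of costs, or the feedback matrices.

When all actions give the same feedback, line 3 simply minimizes $G$. This recovers the BAN-SOLO bound under its own hypothesis. Let $\mathcal X^\star$ be the true safe set, $R$ its diameter, $D=\max_{\mathcal X^\star}\|x\|$, and $U^\star$ the range of the true utility on $\mathcal X^\star$.

**Proposition 1.** *Let $m=1$, $0\in\mathcal X$, $\alpha<0<\beta$ and $\psi=\min\{|\alpha|,\beta\}$. Suppose that $\mathcal Y^t\ni y^\star$ and $\mathcal W^t\ni\omega^\star$ lie within distance $K/\sqrt t$ of the true vectors. Minimizing $G(\cdot,\mathcal Y^t\times\mathcal W^t)$ over $\mathcal P(\mathcal Y^t\times\mathcal W^t)$ is safe and gives*
$$R^T\le6\,(DU^\star/\psi+D)\,K\sqrt T.$$

Note that $DU^\star\le R^2$ when $\|y^\star\|\le1$. The next theorem obtains a bound of the same form while estimating only each action's own signal, at the rate allowed by the number $N_a^t$ of its plays before round $t$.

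**Theorem 5.** *Consider a locally observable uncoupled problem. Suppose that estimates $\hat\theta^t\in\Theta$ satisfy, with probability at least $1-\delta/2$,*
$$\|S_a(\hat\theta^t-\theta^\star)\|\le w_a^t:=K/\sqrt{1+N_a^t}\qquad\text{for all }a\text{ and }t\le T.$$
*Then playing (1) with $\hat\theta^t$ and $w^t$ guarantees $6MK\big(2\sqrt{kT}+\log(2/\delta)\big)$. The estimates in line 1 of Algorithm 1 satisfy the hypothesis with $K=K_0$.*

For $\delta=1/T$, the regret is of order $\sqrt{T\log T}$, which matches Theorem 1 up to a problem-dependent constant. Without local observability, Theorems 1 and 2 force regret of order at least $T^{2/3}$.

## 6 Conclusions

Uniformly shrinking confidence regions are not needed for safe learning. The quantity $Q$ describes the minimax regret for every linear feedback structure, and it yields an exact criterion for $\tilde{\mathcal O}(\sqrt T)$ regret in uncoupled problems. We have not closed the factor $d^2\log^2T$, and we do not claim that Algorithm 1 is efficient in general. We also leave open which exponents below $1/2$ occur with a single two-sided cost.

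## A Structure of the Appendix

- Appendix B proves the lower bound.
- Appendix C proves the two classifications.
- Appendix D analyzes the algorithms.
- Appendix E works out two applications.

## B Proofs Omitted from Section 3

**Lemma 2.** *If $r<q(\mathcal E,\tau)$, there are $\theta_1,\dots,\theta_{n+2}\in\mathcal E$ such that no strategy $p$ satisfies, for all $i$,*
$$p\text{ is safe for }\theta_i\quad\text{and}\quad\Delta(p,\theta_i)\le r\big(I(p,\mathcal E)+1/\tau\big).\tag{2}$$

*Proof.* For each parameter in $\mathcal E$, condition (2) defines a compact convex set of pairs $(x(p),I(p,\mathcal E))\in\mathbb R^{n+1}$. A point common to all these sets would give $q(\mathcal E,\tau)\le r$. Apply Helly's theorem. □

*Proof of Theorem 1.* Suppose that an algorithm guarantees $rL$, where $r<q(\mathcal E,T/L)$ for some region $\mathcal E$. Take the parameters of Lemma 2, and let $\mathbb P_i$ be the law of the interaction under $\theta_i$. Let $\mathcal F_t$ contain the algorithm's random seed and the actions and observations of the first $t$ rounds.

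The variable $I_t=I(p^t,\mathcal E)\in[0,1]$ is $\mathcal F_{t-1}$-measurable. Let $\sigma$ be the first $t$ with $\sum_{s\le t}I_s\ge L$, or $T$ if there is none. Then
$$\sum_{t\le\sigma}I_t\le L+1,\qquad\sum_{t\le\sigma}(I_t+L/T)\ge L.\tag{3}$$

Let $A_i\in\mathcal F_\sigma$ be the event that some $p^t$ with $t\le\sigma$ is unsafe for $\theta_i$, or that $\sum_{t\le\sigma}\Delta(p^t,\theta_i)>rL$. Safe strategies have nonnegative gaps, so $\mathbb P_i(A_i)\le\delta$.

Let $Z_t$ be the density of $\mathbb P_1$ with respect to $\mathbb P_i$ on $\mathcal F_t$. The Gaussian formula and the inequality $e^v\le1+2v$ on $[0,1]$ give
$$\mathbb E_i\big[(Z_t/Z_{t-1})^2\mid\mathcal F_{t-1}\big]=\sum_ap^t_a\,e^{\|S_a(\theta_1-\theta_i)\|^2}\le e^{2I_t}.$$
Thus $Z_t^2\exp(-2\sum_{s\le t}I_s)$ is a supermartingale, and (3) yields $\mathbb E_iZ_\sigma^2\le e^{2(L+1)}$. By Cauchy–Schwarz,
$$\mathbb P_1(A_i)\le\sqrt\delta\,e^{L+1}=e\,\delta^{1/4}<\frac1{n+2}.$$

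Some trajectory therefore avoids every $A_i$. Its average strategy $\bar p=\sigma^{-1}\sum_{t\le\sigma}p^t$ is safe for every $\theta_i$. By (3),
$$\Delta(\bar p,\theta_i)\le rL/\sigma\le r\big(I(\bar p,\mathcal E)+L/T\big).$$
This contradicts Lemma 2. □

## C Proofs Omitted from Section 4

The first lemma records the standard device of mixing with a safe strategy [Pacchiano et al., 2021, Hutchinson et al., 2024].

**Lemma 3.** *Let $\psi>0$, and let $p$ have violation at most $e$ on $\mathcal E$. Put $s=\psi/(\psi+e)$ and $p'=sp+(1-s)p^0$. Then $p'\in\mathcal P(\mathcal E)$ and $I(p',\mathcal E)\ge sI(p,\mathcal E)$. For every $\theta$,*
$$u(p,\theta)-u(p',\theta)\le sUe/\psi,\qquad\Delta(p',\theta)\le s\big(\Delta(p,\theta)+Ue/\psi\big).$$
*Moreover, $V$ is Lipschitz.*

*Proof.* The claims about $p'$ follow from linearity and the identity $(1-s)\psi=se$. An optimal strategy for $\theta$ has violation $\lesssim\|\theta-\theta'\|$ under $\theta'$, and its utility changes by at most the same order. Mixing it gives $V(\theta)-V(\theta')\lesssim\|\theta-\theta'\|$. □

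Violations are bounded, so we can always take $s\gtrsim1$.

**Lemma 4.** *Let $\mathcal A$ be finite and $\psi>0$. Suppose that every region admits a strategy whose violation and gap on the region are $\lesssim\bar w:=\max_aw_a(\mathcal E)$. Then $Q(\tau)\lesssim\tau^{2/3}$.*

*Proof.* Mix that strategy with the uniform distribution, giving the latter weight $\bar w$. The violation and gap remain $\lesssim\bar w$, and now $I\ge\bar w^3/k$. Lemma 3 gives $q(\mathcal E,\tau)\lesssim\bar w/(\bar w^3+1/\tau)\le\tau^{2/3}$. □

### C.1 Uncoupled problems

For $w\in\mathbb R^k_+$, define $\Gamma(x)=\max\{\langle p,w\rangle:x(p)=x\}$. This function is nonnegative and concave on $\mathcal X$.

**Lemma 5.** *A locally observable problem has a constant $\kappa>0$ with the following property. Whenever $\theta,\hat\theta\in\Theta$ satisfy $\|S_a(\theta-\hat\theta)\|\le w_a$ for all $a$:*

*(a) $|\langle x-x',y-\hat y\rangle|\le\kappa\,\Gamma\big(\frac{x+x'}2\big)$ for all $x,x'\in\mathcal X$;*

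*(b) if $x$ is safe for one of $\theta,\hat\theta$, its violation under the other is at most $\kappa\Gamma(x)$.*

*Proof.* Take vertices $v,v'$, possibly equal, and let $F$ be the smallest face containing both. The graph of $F$ is connected, so $\langle v-v',y\rangle$ is visible from $F$. If $v$ is risky, then $\langle v',\omega\rangle$ is also visible from $F$, because $v$ and its neighbors in $F$ affinely span $F$.

The midpoint of $v,v'$ lies in the relative interior of $F$. It is therefore the mean of a strategy $\pi$ with positive weight on every action in $F$. Write either visible function as $\phi(\theta)=\sum_{x_a\in F}\langle h_a,S_a\theta\rangle$. Then
$$|\phi(\theta-\hat\theta)|\le\sum_{x_a\in F}\|h_a\|w_a\le\kappa_0\,\Gamma\Big(\frac{v+v'}2\Big),\tag{4}$$
where $\kappa_0$ is the largest ratio $\|h_a\|/\pi_a$ over these finitely many choices.

Write $x=\sum_v\lambda_vv$ and $x'=\sum_{v'}\lambda'_{v'}v'$ as convex combinations of vertices. Averaging (4) with weights $\lambda_v\lambda'_{v'}$ and using concavity proves (a) with constant $\kappa_0$.

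The costs of non-risky vertices stay in a compact subset of $(\alpha,\beta)$. Hence there is $\lambda_0\in(0,1]$ such that $x$ is safe throughout $\Theta$ whenever risky vertices have total weight below $\lambda_0$. In the remaining case,
$$\lambda_0|\langle x,\omega-\hat\omega\rangle|\le\sum_{v\text{ risky}}\sum_{v'}\lambda_v\lambda_{v'}|\langle v',\omega-\hat\omega\rangle|\le\kappa_0\Gamma(x).$$
Take $\kappa=\kappa_0/\lambda_0$. □

**Lemma 6.** *Under the hypotheses of Lemma 5, the strategy $p$ in (1) is safe for $\theta$ and satisfies $\Delta(p,\theta)\le3M\langle p,w\rangle$.*

*Proof.* Let $\hat x=x(\hat p)$. Optimality in (1) gives $\langle\hat p,w\rangle=\Gamma(\hat x)$, so safety follows from Lemmas 5(b) and 3.

Let $x^\star$ be optimal for $\theta$. Put $s'=\psi/(\psi+\kappa\Gamma(x^\star))$, $x'=s'x^\star$ and $z=(x'+\hat x)/2$. By the same lemmas, $x'$ is safe for $\hat\theta$, and hence so is $z$. Concavity and nonnegativity give $s'\Gamma(x^\star)\le\Gamma(x')\le2\Gamma(z)$. Therefore
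$$\langle x^\star-x',y\rangle\le(2U\kappa/\psi)\,\Gamma(z).$$
Comparing $\hat x$ with $z$ in (1), and then using Lemma 5(a), gives
$$\langle x'-\hat x,y\rangle\le2M\big(\Gamma(\hat x)-\Gamma(z)\big)+\kappa\Gamma(z).$$
Since $2M\ge\kappa+2U\kappa/\psi$, adding these inequalities yields $\Delta(\hat p,\theta)\le2M\Gamma(\hat x)$. By Lemma 3, $\Delta(p,\theta)\le3Ms\Gamma(\hat x)\le3M\langle p,w\rangle$. □

**Lemma 7.** *Let $(\phi,F)$ be a required pair, and let $\chi=(\chi_y,\chi_\omega)$ satisfy $\phi(\chi)\ne0$. There is an interior point $\theta$ of $\Theta$ such that, for all small $\epsilon>0$, every strategy $p$ that is safe on $\mathcal E=\{\theta,\theta\pm\epsilon\chi\}$ satisfies*
$$G(p,\mathcal E)\gtrsim\epsilon+\mu,\qquad\text{where }\mu=\sum_{x_a\notin F}p_a.$$

*Proof.* Choose $\nu$ whose set of maximizers over $\mathcal X$ is $F$, and write $x=x(p)$. For $z\in F$ we have $\langle z-x,\nu\rangle\gtrsim\mu$.

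*Utility pairs.* Take $\theta=(\lambda\nu,0)$ with a small fixed $\lambda>0$. For small $\epsilon$, all strategies are safe on $\mathcal E$. At each of $\theta\pm\epsilon\chi$, compare $x$ with the better endpoint of $F$. The average of the two gaps is at least $\lambda\langle v-x,\nu\rangle+\epsilon|\phi(\chi)|/2$.

*Cost pairs.* By symmetry, assume $\langle v,\omega'\rangle>\beta$ for some $\omega'\in\mathcal W$. If $F$ is an edge, perturb $\omega'$ so that it is not constant on $F$. The function $\langle\cdot,\chi_\omega\rangle$ is not identically zero on $F$. We can thus choose $z\in F$, equal or close to $v$, with $\langle z,\chi_\omega\rangle\ne0$ and $\langle z,\omega'\rangle>\beta$. Set
$$\omega=\beta\omega'/\langle z,\omega'\rangle,\qquad y=\lambda(\nu+\omega).$$
For small $\lambda>0$, the point $\theta=(y,\omega)$ is interior. If $x$ is safe for $\theta$, then
$$\langle z-x,y\rangle=\lambda\langle z-x,\nu\rangle+\lambda(\beta-\langle x,\omega\rangle).$$
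Both terms are nonnegative, and they vanish together only at $x=z$. Hence $z$ is the unique optimum and $\Delta(p,\theta)\gtrsim\mu$. Also $\Delta(p,\theta)\gtrsim\|x-z\|$: this holds at the vertices of the safe polytope and extends by convexity.

For one choice of sign, the cost of $z$ under $\omega\pm\epsilon\chi_\omega$ is $\beta+\epsilon|\langle z,\chi_\omega\rangle|$. The cost of $x$ is at most $\beta$, so $\|x-z\|\gtrsim\epsilon$. □

*Proof of Theorem 2.* For the lower bounds, apply Lemma 7 in three ways.

- Any utility pair, with any admissible $\chi$, has $I\lesssim\epsilon^2$. Taking $\epsilon=\tau^{-1/2}$ gives $Q(\tau)\gtrsim\sqrt\tau$.
- If a required $\phi$ is not visible from its face $F$, choose $\chi$ with $\phi(\chi)\neq0$ and $S_a\chi=0$ whenever $x_a\in F$. With $\epsilon=\tau^{-1/3}$ we get $I+1/\tau\lesssim\epsilon^2(\mu+\epsilon)$, so $Q(\tau)\gtrsim\tau^{2/3}$.
- If $\phi$ is not visible from $\mathcal X$, we can arrange $I=0$. A fixed $\epsilon$ gives $Q(\tau)\gtrsim\tau$.

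Under local observability, apply Lemma 6 with any $\hat\theta\in\mathcal E$ and $w_a=w_a(\mathcal E)$. The resulting strategy is safe on $\mathcal E$ and has $G\le3M\sqrt I$. Thus $Q(\tau)\le\frac32M\sqrt\tau$.

Under global observability, all utility differences are visible from $\mathcal X$, as in Lemma 5. So are all costs, unless there is no risky vertex and every strategy is always safe. Visible functions vary by $\lesssim\bar w$ on $\mathcal E$. Let $\bar x,x$ be optimal for $\bar\theta,\theta\in\mathcal E$. Both have violation $\lesssim\bar w$ on $\mathcal E$. Lemma 3 gives $\langle x-\bar x,\bar y\rangle\lesssim\bar w$, and hence $\langle x-\bar x,y\rangle\lesssim\bar w$. Lemma 4 therefore applies with $\bar x$.

In the last case, use $Q(\tau)\le U\tau$. □

### C.2 General finite problems

Any finite table of utilities and costs that is affine in $\theta$ fits our model, by taking the $x_a$ to be basis vectors. In the following examples, every constraint reads "cost $\le0$". An action *reveals* a set of coordinates if $S_a$ is the projection onto them, divided by $B$. When actions are the vertices of a box, we describe strategies by their means.

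**Lemma 8.** *For integers $l\ge2$ and $r\ge1$, some finite problem with one cost and margin $1$ has exponent $\rho=(2r+l)/(3r+2l)$.*

*Proof.* The parameters are $b\in[-1,1]$ and $z_1,\dots,z_{l-1},h_1,\dots,h_r\in[0,1]$. Put $z_0=h_0=1$ and $z_l=h_{r+1}=0$. Actions are the vertices of the box $\zeta\in[-1,1]$, $f_0,\dots,f_{l-1},g_0,\dots,g_r\in[0,1]$, with
$$u=b\zeta+\sum_jf_jz_{j+1}-\sum_ig_ih_{i+1},\qquad c=\sum_jf_jz_j-\sum_ig_ih_i.$$
Setting $f=0$ and $g_0=1$ gives margin $1$. Every action reveals $(z,h)$, and those with $f\ne0$ also reveal $b$. Writing $|f|=\sum_jf_j$, a strategy reveals $b$ with probability between $|f|/l$ and $|f|$.

For $\tau\ge1$, put $\gamma=\tau^{-1/(3r+2l)}$, $\eta=\gamma^r$ and $\epsilon=\gamma^{r+l}$. Then $\eta\epsilon^2=1/\tau$ and $\tau\epsilon=\sqrt{\tau/\eta}=\tau^\rho$.

*Upper bound.* We claim that each $\theta$ has a safe strategy with $|f|\ge\eta/4$ and gap at most $\epsilon$. Let $i\le r$ be the largest index with $h_i\ge\gamma^i$, and let $j\le l-1$ be the largest with $z_j\le\gamma^j$. Maximality and the end conventions give
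$$h_i\ge\eta,\qquad h_{i+1}\le\gamma h_i,\qquad\gamma z_j-z_{j+1}\le\gamma^l.$$
Start from an optimal point. If $|f|<\eta/4$, raise $f_j$ by $\eta/4$, and distinguish two cases.

- If $g_i\ge1/2$, the new cost is at most $\eta/2-h_i/2\le0$, and the utility has not decreased.
- Otherwise, also raise $g_i$ by $\eta z_j/(4h_i)\le1/4$. The cost is unchanged, and the utility falls by at most $\frac\eta4(\gamma z_j-z_{j+1})\le\epsilon$.

This proves the claim. Now let $\mathcal E$ have diameter $d_1$ in $(z,h)$ and $d_2$ in $b$. Apply the claim at any point of $\mathcal E$. Since $V$ is Lipschitz, Lemma 3 gives
$$q(\mathcal E,\tau)\lesssim\frac{\epsilon+d_1+d_2}{d_1^2+\eta d_2^2+1/\tau}\le\tau\epsilon+\sqrt\tau+\sqrt{\tau/\eta}\le3\tau^\rho.$$

*Lower bound.* Let $\mathcal E$ consist of the two points with $b=\pm\epsilon$, $h_i=\gamma^i$ for $1\le i\le r$, and $z_j=2(\gamma/4)^j$ for $1\le j<l$. Put $\lambda=\gamma/2$. Choosing $\zeta=\mathrm{sign}(b)$, $f_0=\eta$, $g_r=1$ and all other coordinates zero shows that $V\ge\epsilon+\lambda\eta$ at both points.

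For a safe strategy, average the two gaps and add $\lambda c\le0$. This gives
$$\begin{aligned}G&\ge\epsilon+\lambda\eta+\sum_jf_j(\lambda z_j-z_{j+1})+\sum_ig_i(h_{i+1}-\lambda h_i)\\&\ge\epsilon+(\gamma/4)^l\Big(\sum_{j\ge1}f_j+\sum_{i<r}g_ih_i\Big).\end{aligned}$$
Safety also gives $f_0\le\eta+\sum_{i<r}g_ih_i$, so $|f|\le\eta+(4/\gamma)^lG$. Since $I\le\epsilon^2|f|$ and $G\ge\epsilon$,
$$I+1/\tau\le2/\tau+4^l\tau^{-\rho}G\le(2+4^l)\,\tau^{-\rho}G.\qquad\square$$

In the next two lemmas, $\theta=(s,b)\in[0,1]\times[-1,1]$, every action reveals $s$, and $f_0=g_0=1$. For a region, $s_-$ and $s_+$ are its extreme values of $s$. Its extreme values of $b$ have midpoint $\bar b$ and difference $w$.

**Lemma 9.** *For integers $r\ge2$ and $l\ge1$, some finite problem with margin $1$ has exponent $\rho=2l/(r+3l)$.*

*Proof.* Take the vertices of the box $\zeta\in[-1,1]$, $\mu,f_1,\dots,f_r,g_1,\dots,g_{r+l}\in[0,1]$. The utility is $-\mu$, and vertices with $\mu=1$ reveal $b$. The costs are
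$$sf_{i-1}-f_i\ \ (i\le r),\qquad g_i-sg_{i-1}\ \ (i\le r+l),\qquad\pm(\zeta-bf_r)-g_{r+l}.$$
Add a fallback action whose utility and costs all equal $-1$. The choice $f_i=g_i=s^i$, $\zeta=bs^r$, $\mu=0$ shows that $V\equiv0$.

*Upper bound.* Choose $f_i=s_+^i$, $g_i=s_-^i$ and $\zeta=\bar bf_r$. The violation is at most $e=\max\{0,s_+^rw/2-s_-^{r+l}\}\le1$. Take $\mu=e$ and apply Lemma 3:
$$q(\mathcal E,\tau)\lesssim\frac{e}{(s_+-s_-)^2+ew^2+1/\tau}.$$
If $e=0$, this vanishes. If $s_-\le s_+/2$, it is bounded, because $e\le s_+^2$. Otherwise $e>0$ forces $s_+^l\lesssim w$, so $e\lesssim w^{1+r/l}$. Then $q\lesssim\min\{\tau w^{1+r/l},w^{-2}\}\le\tau^\rho$.

*Lower bound.* For large $\tau$, take $s=\tau^{-1/(r+3l)}$ and $\mathcal E=\{(s,\pm2s^l)\}$. Consider a safe strategy with fallback weight $\lambda$, so that $G\ge\lambda$. If $\lambda\le1/2$, its conditional mean on the box has every cost at most $2\lambda$. Thus
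$$f_r\ge s^r-2r\lambda,\qquad g_{r+l}\le s^{r+l}+2(r+l)\lambda,\qquad2s^lf_r\le g_{r+l}+2\lambda.$$
These inequalities force $\lambda\gtrsim s^{r+l}$, which also holds if $\lambda>1/2$. The probability of revealing $b$ is at most $G$, so $I\lesssim s^{2l}G$. Also $1/\tau=s^{2l}s^{r+l}\lesssim s^{2l}G$. Hence $q\gtrsim s^{-2l}=\tau^\rho$. □

**Lemma 10.** *For integers $r\ge1$ and $l>2r$, some finite problem with $\psi=0$ has exponent $\rho=1-r/l$.*

*Proof.* Take the vertices of the box $\zeta\in[-1,1]$, $g_1,\dots,g_l\in[0,1]$. The utility is $b\zeta$, and the costs are $g_i-sg_{i-1}$ and $\pm\zeta-g_r$. Vertices with $g_l=1$ reveal $b$. The origin is always safe, and $V=|b|s^r$.

For the upper bound, choose $g_i=s_-^i$ and $\zeta=\mathrm{sign}(\bar b)s_-^r$. This is safe on $\mathcal E$. With $J=s_-^lw^2$,
$$G\le r(s_+-s_-)+s_-^rw\le r(s_+-s_-)+2J^{r/l},\qquad I\gtrsim(s_+-s_-)^2+J.$$
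Since $J^{r/l}/(J+1/\tau)\le\tau^\rho$, we obtain $q\lesssim\sqrt\tau+\tau^\rho\lesssim\tau^\rho$.

For the lower bound, take $s=\tau^{-1/l}$ and $\mathcal E=\{(s,\pm1)\}$. Every safe strategy has $G\ge s^r$ and $I\le g_l\le1/\tau$. Thus $q\ge\tau^\rho/2$. □

*Proof of Theorem 3.*

**Rationality.** Given $r<q(\mathcal E,\tau)$, take the $n+2$ points of Lemma 2. For each action, add two points attaining $w_a(\mathcal E)$. The resulting set $\mathcal E'$ has the same function $I$ as $\mathcal E$, so $q(\mathcal E',\tau)>r$. Thus $Q$ is a supremum over tuples of $n+2+2k$ parameters. It is therefore defined by a first-order formula, and Lemma 1(3) applies. Since $Q$ is nondecreasing and at most $U\tau$, either $Q\equiv0$ or $\rho\in[0,1]$.

**A margin excludes $(2/3,1)$.** Stack the matrices $S_a$ into $S$, and consider the fibers $\{\theta\in\Theta:S\theta=S\bar\theta\}$. On a fiber, $I=0$. If some fiber has no common safe optimal strategy, its minimum of $G$ is positive, and $\rho=1$.

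Otherwise, given $\mathcal E$, choose a common safe optimal strategy for the fiber of some $\bar\theta\in\mathcal E$. By Hoffman's bound, all of $\mathcal E$ lies within distance $\lesssim\bar w$ of that fiber. Since $V$ is Lipschitz, the strategy has violation and gap $\lesssim\bar w$. Lemma 4 gives $\rho\le2/3$.

**The first class excludes $(0,1/2)$.** Suppose that $Q(\tau)=o(\sqrt\tau)$. Work in the affine hull of $\Theta$, and fix an interior point $\theta$. On the ball of radius $\epsilon$ around $\theta$ we have $I\lesssim\epsilon^2$. Taking $\tau=\epsilon^{-2}$ gives a point $x_\epsilon$ that is safe on the ball and satisfies
$$0\le V-u(x_\epsilon,\cdot)\le o(\epsilon)\quad\text{on the ball}.\tag{5}$$
Any limit point $x$ of $x_\epsilon$ as $\epsilon\to0$ is safe and optimal for $\theta$. By linear programming duality, there is $\lambda\ge0$ with
$$V(\theta)=\max_{x'\in\mathcal X}\big[u(x',\theta)+\lambda(\beta-c(x',\theta))\big].$$
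If $\lambda=0$, then $V(\theta)=u(x_a,\theta)$ for some action $a$. If $\lambda>0$, then $\beta-c(x_\epsilon,\theta)=o(\epsilon)$. Safety on the ball forces the gradient of $c(x_\epsilon,\cdot)$ to tend to zero. Hence $x$ belongs to the fixed polytope $\{x'\in\mathcal X:c(x',\cdot)\equiv\beta\}$. All points of this polytope are safe, so one of its vertices attains $V(\theta)$.

The continuous function $V$ thus agrees, at each interior point, with one of finitely many affine functions. It is therefore piecewise affine on segments. By (5), its symmetric second differences are $o(\epsilon)$, so it has no kinks and is affine.

Now (5) implies $u(x,\cdot)\equiv V$. The polytope $P=\{x'\in\mathcal X:u(x',\cdot)\equiv V\}$ thus contains a safe point for every interior $\theta$. By continuity, $\max_\Theta\min_Pc\le\beta$. The minimax theorem gives one point of $P$ that is safe throughout $\Theta$, so $Q\equiv0$.

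**All listed exponents occur.** A single safe action gives $\rho=0$. Next, take an uncoupled problem whose three actions form a triangle with no risky vertex. Its lower threshold can be dropped. By Theorem 2, revealing $y$ at three, one or none of the actions gives $\rho=1/2$, $2/3$ or $1$. Lemmas 8, 9 and 10 give all rationals in $(1/2,2/3)$, $(0,2/3)$ and $(1/2,1)$, in the first, second and third class respectively. □

## D Proofs Omitted from Section 5

The next two lemmas are standard. The first adapts the argument of Abbasi-Yadkori et al. [2011] to vector observations.

**Lemma 11.** *For any algorithm, with probability at least $1-\delta/2$, we have $\|\hat\theta^t-\theta^\star\|_{H^t}\le K_0$ for all $t\le T$.*

*Proof.* Let $Y^t=\sum_{s<t}S_{a^s}^\top\xi^s$. For each $v$, the process $\exp(\langle v,Y^t\rangle-\frac12\sum_{s<t}\|S_{a^s}v\|^2)$ is a supermartingale. Integrating over $v\sim\mathcal N(0,B^2\mathrm{Id})$ gives the supermartingale
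$$\det(B^2H^t)^{-1/2}\exp\big(\tfrac12\|Y^t\|^2_{(H^t)^{-1}}\big).$$
Since $B^2H^t\preceq t\,\mathrm{Id}$, Ville's inequality gives $\|Y^t\|_{(H^t)^{-1}}\le K_0-1$ for all $t\le T$, with the stated probability.

The unconstrained estimate has error $(H^t)^{-1}(Y^t+B^{-2}(\theta^0-\theta^\star))$, whose $H^t$-norm is then at most $K_0$. The estimate $\hat\theta^t$ is its projection onto $\Theta$ in that norm, which cannot increase the error. □

**Lemma 12.** *For adapted variables $X_t\in[0,1]$, with probability at least $1-\delta/2$,*
$$\sum_{t\le T}\mathbb E[X_t\mid\mathcal F_{t-1}]\le2\sum_{t\le T}X_t+2\log(2/\delta).$$

*Proof.* Since $e^{-v}\le1-v/2$ on $[0,1]$, the exponential of $\sum_t(\frac12\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t)$ has expectation at most $1$. Apply Markov's inequality. □

*Proof of Theorem 4.*

**Bounding the information.** Let $\lambda_t=\|S_{a^t}(H^t)^{-1/2}\|^2\le1$. Then
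$$w_{a^t}(\mathcal E^t)^2\le4K_0^2\lambda_t\le8K_0^2\log(1+\lambda_t)\le8K_0^2\log\frac{\det H^{t+1}}{\det H^t}.$$
These terms sum to at most $8K_0^2d\log(T+1)$. Apply Lemma 12 to them. With probability at least $1-\delta/2$,
$$\sum_tI(p^t,\mathcal E^t)\le16K_0^2d\log(T+1)+2\log(2/\delta)\le\Lambda.$$

**Bounding the regret.** On the event of Lemma 11, every $\mathcal E^t$ contains $\theta^\star$, so every $p^t$ is safe. On the intersection of the two events,
$$R^T\le\sum_tG(p^t,\mathcal E^t)\le Q(T/\Lambda)\sum_t\big(I(p^t,\mathcal E^t)+\Lambda/T\big)\le2\Lambda Q(T/\Lambda).$$
Finally, $L\le\Lambda$ gives $Q(T/\Lambda)\le Q(T/L)$. Theorem 1 supplies the remaining inequalities. □

*Proof of Proposition 1.* Safety is immediate. Put $\epsilon=K/\sqrt t$ and $\eta=D\epsilon/\psi$. If $\eta>1/2$, the regret of round $t$ is at most $U^\star\le2\eta U^\star$.

Suppose that $\eta\le1/2$. Let $x^\star$ be the true optimum, with value $V^\star\in[0,U^\star]$. For each $(y,\omega)$ in the region, the point $x^\star/(1+\eta)$ is safe and has utility at least $(1-\eta)V^\star-D\epsilon$.

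Let $x$ be any point safe for $\omega$, and take the largest $s\le1$ with $sx\in\mathcal X^\star$. If $s<1$, then $\langle sx,\omega^\star\rangle\in\{\alpha,\beta\}$ while $\langle sx,\omega\rangle\in[s\alpha,s\beta]$, so $(1-s)\psi\le D\epsilon$. In either case $s\ge1-\eta$, and
$$\langle x,y\rangle\le\frac{V^\star+D\epsilon}{1-\eta}\le(1+2\eta)V^\star+2D\epsilon.$$
The minimum of $G$ is therefore at most $3\eta U^\star+3D\epsilon$. This bounds the regret of the round in both cases. Sum over $t$ using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

*Proof of Theorem 5.* On the event in the hypothesis, Lemma 6 gives safety and $R^T\le3M\sum_t\langle p^t,w^t\rangle$. Put $X_t=(1+N^t_{a^t})^{-1/2}$. Then $\langle p^t,w^t\rangle=K\,\mathbb E[X_t\mid\mathcal F_{t-1}]$, and
$$\sum_tX_t\le2\sum_a\sqrt{N_a^{T+1}}\le2\sqrt{kT}.$$
Lemma 12 gives the bound. The last assertion follows from Lemma 11 and $H^t\succeq(1+N_a^t)S_a^\top S_a$. □

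## E Applications

**Linear Bandits.** Suppose that $\psi>0$ and that each action reveals its own utility and costs, divided by a normalizing constant $\sigma$. Given $\mathcal E$, take an optimal strategy $p$ for a parameter maximizing $V$ on $\mathcal E$. Its gap and violation on $\mathcal E$ are at most $\sigma\sqrt{I(p,\mathcal E)}$. Lemma 3 gives a safe strategy with $G\le\sigma(1+U/\psi)\sqrt I$. By Theorem 4,
$$R^T\le\sigma(1+U/\psi)\sqrt{\Lambda T}.$$
This recovers the $\tilde{\mathcal O}(d\sqrt T/\psi)$ rate of Pacchiano et al. [2021].

**Comparative Trials.** Consider an uncoupled problem with $n$ risky treatments $e_1,\dots,e_n$ and an idle action $0$. For each pair of these vertices, their midpoint is an action that reveals their difference in utility. If each treatment reveals its own cost, the problem is locally observable, and Theorem 5 gives $\tilde{\mathcal O}(\sqrt T)$ regret. Suppose instead that costs are measured only in comparisons, each revealing the costs of its two endpoints. The problem is still globally observable, but the second item of Definition 2 fails. Its minimax regret is then $T^{2/3}$, up to logarithmic factors.
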